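# A Note on Piecewise Quadratic Convergence of the Homogeneous and Self-Dual Linear Programming Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract:** Wu, Wu and Ye proved that the duality gap in the Ye–Todd–Mizuno homogeneous and self-dual linear programming (LP) algorithm eventually converges quadratically. We show that the unmodified algorithm converges piecewise quadratically over its whole run. Let the constraint matrix $A$ be $m\times n$ of rank $m<n$, and let $b$ and $c$ be arbitrary, so that the LP may be infeasible. From the all-ones start, $O(m(n-m))$ critical values divide the range of the gap into intervals. All but $O(n\sqrt{m(n-m)}\log(n\bar\chi_A))$ iterations at least square the gap, normalized for its interval. From any exactly centered start, the bounds are $O(n^5)$ and $O(n^{5.5}\log(n\bar\chi_A^*))$. Here $\bar\chi_A$ and $\bar\chi_A^*$ are condition numbers of $A$ alone. We also show that $\Omega(n^2/\log^2n)$ critical values can be necessary in the first setting, and $\Omega(n^3/\log^2 n)$ in the second.

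**Key words:** Linear programming, interior point algorithms, self-dual embedding, quadratic convergence, condition number, straight-line complexity.

## 1 Introduction

We study the pair of linear programs

$$(LP)\quad \min\{c^Tx: Ax=b,\ x\ge0\},\qquad (LD)\quad \max\{b^Ty: A^Ty+s=c,\ s\ge 0\},$$

where $A\in R^{m\times n}$ has rank $m$ and $1\le m<n$. Neither program is assumed to be feasible. Arithmetic is exact. With $V$ ranging over the positive diagonal matrices, put

$$\bar\chi_A=\sup_V\|A^T(AVA^T)^{-1}AV\|,\qquad \bar\chi_A^*=\inf_V\bar\chi_{AV}.$$

Both numbers are finite, and $\bar\chi_A\le n$ when $A$ is totally unimodular.

Let $1=\mu_0>\mu_1>\cdots$ be the duality gaps of an algorithm, divided by the initial gap. We say that they converge *piecewise quadratically with parameters* $(\Gamma,K,T)$ if there are *critical values* $1=\lambda_0>\lambda_1>\dots>\lambda_K=0$ such that the following hold, where $j$ is determined by $\lambda_{j+1}<\mu_k\le\lambda_j$:

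(Q1) $\mu_{k+1}\le\Gamma\max\{\mu_k^2/\lambda_j,\ \lambda_{j+1}\}$ in every iteration $k$.

(Q2) $\Gamma\mu_{k+1}/\lambda_j\le(\Gamma\mu_k/\lambda_j)^2\le1/4$ in all but at most $T$ iterations.

On the last interval, (Q1) is ordinary quadratic convergence. The remaining conditions describe the run before that interval is reached.

Ye, Güler, Tapia and Zhang [17] proved quadratic convergence of the predictor-corrector algorithm [10] for strictly feasible problems. Wu, Wu and Ye [15] removed the feasibility assumption by applying it to the homogeneous and self-dual model of Ye, Todd and Mizuno [18]. Their theorem is asymptotic. Higher-order steps [13] and finite termination [16] also accelerate the end of the run.

Global results are known for the ordinary central path. Vavasis and Ye [14] showed that it has $O(n^2)$ curved stretches, whose lengths are bounded in terms of $A$. The work closest to ours is that of Monteiro and Tsuchiya [11]. They showed that, from a well-centered strictly feasible point, the predictor-corrector algorithm reaches relative gap $\bar\mu$ in

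$$O\big(n^{3.5}\log(n\bar\chi_A^*)+n^2\log\log(1/\bar\mu)\big)$$

iterations. Methods with other search directions terminate in $O(n^{2.5}\log n\log(n\bar\chi_A^*))$ iterations [4], or in a number governed by the straight-line complexity of the path [2, 6].

These results give no polynomial bound in $n$ and $\log\bar\chi_A$ for the self-dual model, because its constraint matrix contains $b$ and $c$. Dadush, Koh, Natura, Olver and Végh [5, Section 1.4.1] point out that the model loses total unimodularity even for network flows. They also note that it is unclear whether their straight-line complexity bound for generalized flows survives the embedding, and they use a multistage initialization instead.

We prove that the algorithm analyzed in [15] converges piecewise quadratically for every $b$ and $c$, with these parameters:

| Start | $\Gamma$ | $K$ | $T$ |
|---|---|---|---|
| all ones | $(n\bar\chi_A)^{O(1)}$ | $O(m(n-m))$ | $O(n\sqrt{m(n-m)}\log(n\bar\chi_A))$ |
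| any exactly centered point | $(n\bar\chi_A^*)^{O(1)}$ | $O(n^5)$ | $O(n^{5.5}\log(n\bar\chi_A^*))$ |

All implied constants are absolute (Theorem 7). It follows that the embedded path can be followed to a solution by $O(T)$ line segments (Corollary 8). For network flows and the all-ones start this is $O(n^2\log n)$. Generalized flows can have unbounded $\bar\chi_A^*$, and we do not settle that case.

Theorem 9 shows that the bound $K=O(n^2)$ in the first row is optimal up to a factor $\log^2n$. It also shows that the second row needs $K=\Omega(n^3/\log^2n)$. Thus the quadratic count of Vavasis and Ye fails for the embedded path when the start is arbitrary.

## 2 The homogeneous and self-dual model

A start $(x^0,\tau^0,s^0,\kappa^0)>0$ is *centered* if $x_j^0s_j^0=\tau^0\kappa^0$ for all $j$. It need not satisfy the constraints of (LP) or (LD). After multiplying it by a constant, absorbing $\tau^0$ into $b$ and $c$, and shifting the free variable $y$, we may assume that

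$$p^0=(x^0,\tau^0,s^0,\kappa^0)=(w,1,1/w,1),\qquad y^0=0.$$

Products, quotients and inequalities of vectors are componentwise. The start used in [15] is $w=e$, the all-ones vector.

Put $N=n+1$, $\bar b=b-Aw$, $\bar c=c-1/w$ and $\bar z=c^Tw+1$. The model of [18] minimizes $N\theta$ subject to $p=(x,\tau,s,\kappa)\ge0$ and

$$\begin{aligned}Ax&=b\tau-\bar b\theta,& s&=-A^Ty+c\tau-\bar c\theta,\\ \kappa&=b^Ty-c^Tx+\bar z\theta,& N&=\bar b^Ty-\bar c^Tx+\bar z\tau.\end{aligned}\tag{1}$$

It has a strictly complementary solution with $\theta=0$. Such a solution solves (LP) and (LD) if $\tau>0$, and shows that one of them is infeasible if $\kappa>0$.

We write $x_0=\tau$ and $s_0=\kappa$, but the vectors $x$ and $s$ keep their $n$ components. Let $\mu=\frac1N\sum_{i=0}^nx_is_i$. Let $\mathcal N(\beta)$ consist of the positive feasible points with $\|(x_is_i-\mu)_{i=0}^n\|\le\beta\mu$, and let $\mathcal N$ be the part of $\mathcal N(1/4)$ where $\mu\le1$.

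An iteration starts at $p^k\in\mathcal N$. The predictor direction $\Delta p$ preserves (1) and satisfies

$$s_i\Delta x_i+x_i\Delta s_i=-x_is_i\qquad(0\le i\le n).$$

The step length $\alpha_k$ takes the point as far as possible within $\mathcal N(1/2)$. One Newton corrector step then returns it to $\mathcal N(1/4)$ without changing $\mu$, along a segment in $\mathcal N(1/2)$ [10, 18]. We count the two steps as one iteration. The algorithm stops if it reaches $\mu=0$.

Replacing $(A,c,w)$ by $(AV,Vc,V^{-1}w)$ does not change the gaps $\mu_k$. It therefore suffices to prove both rows of the table with $\chi=\bar\chi_A$. For the second row, we first scale so that $\chi\le2\bar\chi_A^*$.

We use two standard facts.

**(F1)** $\|A_B^{-1}A\|\le\chi$ for every basis $B$ [4, Proposition 2.1].

**(F2)** Let $\Delta$ lie in $\ker A$ or in $\operatorname{range}A^T$, with $\Delta_j\ne0$. The same subspace contains a vector $\gamma$ such that $\gamma_j=\Delta_j/n$, each $\gamma_l$ lies between $0$ and $\Delta_l$, and the nonzero $|\gamma_l|$ are within a factor $\chi$ of each other.

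For (F2), decompose $\Delta$ conformally into at most $n$ elementary vectors [12] and scale down the one that is largest in coordinate $j$. The ratio of two nonzero entries of an elementary vector is, up to sign, an entry of some $A_B^{-1}A$.

We write $f\preceq g$ if $f\le(n\chi)^Cg$ for an absolute constant $C$, and $f\asymp g$ if $f\preceq g\preceq f$. For positive numbers and a finite set $\mathcal X$ of them, put

$$\delta(t,t')=\min\{t/t',t'/t\},\qquad\delta(t,\mathcal X)=\max_{t'\in\mathcal X}\delta(t,t'),\qquad \delta(t,\emptyset)=0.$$

Then $\delta(t,t')\delta(t',t'')\le\delta(t,t'')$ and $\delta(t,t')\delta(z,z')\le\delta(tz,t'z')$. Products and quotients of sets are formed from all pairs of elements. For a vector $d$, let $[d]$ be the set of its nonzero absolute entries. Put $\mathcal W=[w]$.

## 3 An equivalent subspace problem and the predictor step

Define

$$\mathcal L=\{(x,\tau,s,\kappa): Ax=\tau b,\ s=\tau c-A^Ty,\ \kappa=b^Ty-c^Tx\text{ for some }y\}.$$

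The form $\langle p,p'\rangle=\sum_{i=0}^n(x_is_i'+s_ix_i')$ vanishes on $\mathcal L\times\mathcal L$. By substitution, (1) is equivalent to

$$p-\theta p^0\in\mathcal L,\qquad\langle p,p^0\rangle=N(1+\theta).$$

Any two solutions of (1) therefore satisfy $\langle p,p'\rangle=N(\theta+\theta')$. In particular $\mu=\theta$. Bounding each term of this sum by the total gives the usual approximate monotonicity (compare [14]):

$$p'\preceq p\preceq(\mu/\mu')p'\quad\text{for }p,p'\in\mathcal N,\ \mu'\le\mu;\qquad \mu p^0\preceq p\preceq p^0.\tag{2}$$

For $0\le i\le n$ put $u_i=-\Delta x_i/x_i$ and $v_i=-\Delta s_i/s_i$, so that $u_i+v_i=1$. At $p+\alpha\Delta p$ the complementary products are

$$x_is_i(1-\alpha+\alpha^2u_iv_i).\tag{3}$$

Their sum equals $N\theta$, which is affine in $\alpha$. Hence $\sum_ix_is_iu_iv_i=0$ and $\mu_{k+1}=(1-\alpha_k)\mu_k$.

Let $\varphi=\|(x_is_iu_iv_i)_{i=0}^n\|/\mu$. If $\varphi=0$, then $\alpha_k=1$. Otherwise the step ends on the boundary of $\mathcal N(1/2)$, and we apply the triangle inequality there. In both cases,

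$$\tfrac14(1-\alpha_k)\le\alpha_k^2\varphi\le\tfrac34(1-\alpha_k).\tag{4}$$

Since the numbers $x_is_iu_iv_i$ sum to zero, we also have

$$\varphi\le3\sum_{i=0}^n\max\{0,u_iv_i\},\qquad\text{where } u_iv_i\le\tfrac14.\tag{5}$$

We next express the predictor through projections that involve only $A$. Fix $p\in\mathcal N$ and define the $n$-vectors

$$\xi=\sqrt{\mu x/s},\qquad\zeta=\sqrt{\mu s/x},\qquad r=\sqrt{xs/\mu}.$$

Then $x=r\xi$, $s=r\zeta$, $\xi\zeta=\mu e$ and $3/4\le r_i^2\le5/4$. Let $Q$ be the orthogonal projection onto the range of $\operatorname{Diag}(\xi)A^T$, and let $P=I-Q$.

For $\epsilon=\pm1$, call $(d,f)$ an *$\epsilon$-pair* if $Ad=\epsilon b$ and $f-\epsilon c\in\operatorname{range}A^T$. In that case $(d,\epsilon,f,-\epsilon d^Tf)\in\mathcal L$. For a $1$-pair define

$$a=Q(d/\xi),\qquad g=P(f/\zeta),\qquad\Phi^2=\|a\|^2+\|g\|^2+\frac{\kappa}{\mu\tau}.$$

These quantities do not depend on the pair. Moreover, $(\xi a,\zeta g)$ is itself a $1$-pair, and

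$$\Phi\asymp\min\{\|(d/x,\ f/s,\ 1/\tau)\|:(d,f)\text{ a }1\text{-pair}\}.\tag{6}$$

Finally put $\sigma=\tau-\mu$, $\tau^+=\tau+\Delta\tau$ and $\eta=\sigma-\tau^+$.

**Lemma 1.** *With $u=(u_1,\dots,u_n)$ and $v=(v_1,\dots,v_n)$,*

$$rv=\tau^+a+\eta g+P(\xi/w),\qquad ru=\tau^+g+\eta a+Q(\zeta w),\tag{7}$$

$$\Phi^2\tau^+=a^T(\xi/w)+g^T(\zeta w)+1,\qquad-\Phi^2\eta=a^T(\zeta w)+g^T(\xi/w)+\kappa/\tau.\tag{8}$$

*Proof.* The point $p^+=p+\Delta p=(xv,\tau^+,su,\kappa u_0)$ has $\theta=0$, so it lies in $\mathcal L$. So does $p-\mu p^0$. Therefore

$$Q(rv)=\tau^+a,\quad P(ru)=\tau^+g,\quad Q(r-\zeta w)=\sigma a,\quad P(r-\xi/w)=\sigma g.$$

Together with $ru+rv=r$, these give (7).

Since $a^Tg=0$, the vector $h=(\xi a,1,\zeta g,0)$ lies in $\mathcal L$. The equations $\langle h,p-\mu p^0-p^+\rangle=0$ and $\langle h,p^+\rangle=0$ read

$$a^T(rv-\xi/w)+g^T(ru-\zeta w)+\kappa v_0/\mu=1,\qquad a^T(ru)+g^T(rv)+\kappa u_0/\mu=0.$$

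Substituting (7), $v_0=\tau^+/\tau$ and $u_0=(\eta+\mu)/\tau$ gives (8). □

By (2), $\xi/w\preceq e$, $\zeta w\preceq e$ and $\kappa\preceq1$. Hence

$$\Phi\succeq1/\tau\succeq1,\qquad|\tau^+|,\ |\eta|,\ |\sigma|\preceq1/\Phi.\tag{9}$$

**Lemma 2.** *If $|d|\preceq x$, then $|Q(d/\xi)|_i\preceq\delta(x_i,[d])$. If $|f|\preceq s$, then $|P(f/\zeta)|_i\preceq\delta(s_i,[f])$. In particular,*

$$|P(\xi/w)|_i\preceq\delta(x_i,\mathcal W),\qquad|Q(\zeta w)|_i\preceq\delta(s_i,1/\mathcal W).\tag{10}$$

*Proof.* The definition of $\chi$ gives $|Q_{ij}|\le\chi\xi_i/\xi_j$. As $Q$ is symmetric, both $|Q_{ij}|$ and $|P_{ij}|$ are $\preceq\delta(x_i,x_j)\asymp\delta(s_i,s_j)$. For $d_j\ne0$ the hypothesis gives $|d_j|/\xi_j\preceq\delta(x_j,|d_j|)$. Multiply these bounds and sum over $j$. The proof for $f$ is the same. For (10), take $f=\mu/w$ and $d=\mu w$, and use $x_is_i\asymp\mu$. □

We also attach a pair to the point $p$. Let $\epsilon$ be the sign of $\sigma$, with $\epsilon=1$ if $\sigma=0$. Put $\rho=|\sigma|+1/(4\Phi)$, so that $\rho\asymp1/\Phi$ by (9). The *attached $\epsilon$-pair* is

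$$d=\frac1\rho\Big(x-\mu w+\frac{\epsilon\xi a}{4\Phi}\Big),\qquad f=\frac1\rho\Big(s-\frac\mu w+\frac{\epsilon\zeta g}{4\Phi}\Big).$$

The last terms in the parentheses are at most $x/2$ and $s/2$ in absolute value. Thus

$$d+\frac{\mu w}{\rho}\asymp\Phi x,\qquad f+\frac{\mu}{\rho w}\asymp\Phi s,\qquad|d|\preceq\Phi x,\qquad|f|\preceq\Phi s.\tag{11}$$

## 4 A global analysis of convergence

By (2) and (6),

$$\Phi\preceq\Phi'\quad\text{and}\quad\mu'\Phi'\preceq\mu\Phi\qquad\text{for }p,p'\in\mathcal N,\ \mu'\le\mu.\tag{12}$$

Call an interval $I\subseteq(0,1]$ a *phase of the first kind* if there is a number $H$ such that $\Phi\asymp H$ at every $p\in\mathcal N$ with $\mu\in I$. Call it a *phase of the second kind* if instead $\mu\Phi\asymp H$ at all these points. We first cover $(0,1]$ by few phases, and then bound $\varphi$ on each.

**Lemma 3.** *If $w=e$, then two phases cover $(0,1]$.*

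*Proof.* Let $R$ be the minimum of $\|(d,f,1)\|$ over $1$-pairs. Let $t\ge0$ be the least number for which there are a sign $\epsilon$ and an $\epsilon$-pair with $(d,f,\epsilon)\ge-te$. Clearly $t\le R$. We show that

$$\Phi\asymp R+t/\mu,$$

so that the phases are $\mu\ge t/R$ and $\mu\le t/R$.

The attached pair has norm $\preceq\Phi$, and its entries are at least $-\mu/\rho$. If its sign is $-1$, then $\tau<\mu$, and so $1\preceq\mu\Phi$. Hence $R\preceq\Phi$ and $t\preceq\mu\Phi$.

Conversely, let $\epsilon$ be a sign that attains $t$. The LP with right-hand side $\epsilon b+tAe$ and cost $\epsilon c+te$ is primal and dual feasible. It therefore has a complementary basic optimal solution $(d+te,f+te)$, where $(d,f)$ is an $\epsilon$-pair. By (F1), $\|d\|,\|f\|\preceq R$. Complementarity then gives $|d^Tf|\preceq tR$. Pairing $(d,\epsilon,f,-\epsilon d^Tf)$ with $p-\mu e$ yields

$$d^Ts+f^Tx+\epsilon\kappa=\mu(e^Td+e^Tf+\epsilon)+\epsilon\sigma d^Tf.$$

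The right side has absolute value $\preceq\mu R+t$, since $|\sigma|\preceq1/\Phi\preceq1/R$. Each of the terms $d_js_j$, $f_jx_j$ and $\epsilon\kappa$ on the left is at least $-2Nt$. So each has absolute value $\preceq\mu R+t$. Dividing by $\mu$ and using (6) gives $\Phi\preceq R+t/\mu$. □

**Lemma 4.** *For every $w>0$, $O(n^3)$ phases cover $(0,1]$.*

*Proof.* We construct a set $\mathcal H$ of $O(n^3)$ numbers such that every $p\in\mathcal N$ satisfies $\Phi\asymp H$ or $\mu\Phi\asymp H$ for some $H\in\mathcal H$. This suffices: for each $H$ and each of the two relations, the convex hull of the corresponding values of $\mu$ is a phase, by (12).

*Step 1: reference pairs.* A *pattern* consists of a sign $\epsilon$ and disjoint sets $Z$ and $U$, where $Z$ is an initial segment and $U$ a final segment of the indices ordered by $w_j$. There are $O(n^2)$ patterns. A pattern defines the mutually dual cones

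$$\mathcal K=\{d:d_Z=0,\ d_j\ge0\text{ for }j\notin Z\cup U\},\qquad\mathcal K^*=\{f:f_U=0,\ f_j\ge0\text{ for }j\notin Z\cup U\}.$$

Say that an $\epsilon$-pair $(d,f)$ has *error at most* $(D,D')$ if

$$\|d-\tilde d\|_\infty\le D,\quad\|f-\tilde f\|_\infty\le D'\quad\text{for some }\tilde d\in\mathcal K,\ \tilde f\in\mathcal K^*\text{ with }\tilde d^T\tilde f=0.$$

Translate the affine space $\{d:Ad=\epsilon b\}$ by a vector of least $\ell_\infty$ norm so that it meets $\mathcal K$. Translate $\epsilon c+\operatorname{range}A^T$ in the same way so that it meets $\mathcal K^*$. By LP duality, the translated spaces contain complementary points of the two cones. Translating back gives a *reference pair* $(d^*,f^*)$ for which both errors are as small as possible.

Suppose that $(d,f)$ has error at most $(D,D')$. Then so does $(d^*,f^*)$, and we claim that for every $j$,

$$|d_j-d_j^*|\le2n\chi D\quad\text{or}\quad|f_j-f_j^*|\le2n\chi D'.\tag{13}$$

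Complementary points satisfy $(\tilde d_l-\tilde d_l^*)(\tilde f_l-\tilde f_l^*)\ge0$ for each $l$. Hence $d_l-d_l^*$ and $f_l-f_l^*$ have the same sign whenever their absolute values exceed $2D$ and $2D'$, respectively. If (13) fails, apply (F2) at $j$ to $d-d^*$ and to $f-f^*$. This gives $\gamma\in\ker A$ and $\gamma'\in\operatorname{range}A^T$ whose nonzero entries exceed $2D$ and $2D'$ in absolute value. Their supports meet at $j$, so $\gamma^T\gamma'>0$, which is impossible.

A pattern has at most four *boundary weights*: the largest $w_j$ in $Z$, the smallest outside $Z$, the largest outside $U$, and the smallest in $U$. Let $\mathcal H$ be the union of $\{1\}$ and the sets $[d^*]/\omega$ and $[f^*]\,\omega$, over all patterns and their boundary weights $\omega$. Then $|\mathcal H|=O(n^3)$.

*Step 2: a dominant coordinate.* Fix $p\in\mathcal N$. We claim that $\Phi\asymp1$, or $\mu\Phi\asymp1$, or there are $i,j\ge1$ with

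$$|a_i|+|g_i|\succeq\Phi,\qquad\text{and}\qquad x_i\asymp w_j\ \text{ or }\ x_i\asymp\mu w_j.\tag{14}$$

Suppose first that $\Phi|\sigma|\ge1/8$. Since $\sigma=\tau^++\eta$, some summand on the right sides of (8) has absolute value $\succeq\Phi$. If it belongs to an inner product, then (14) holds with $j=i$. If it is $1$, then $\Phi\asymp1$. If it is $\kappa/\tau$, then (9) gives $\kappa\asymp1$, and so $\Phi\asymp1/\tau\asymp1/\mu$.

Suppose next that $\Phi|\sigma|<1/8$. Adding the equations (7) shows that $|P(\xi/w)|_i+|Q(\zeta w)|_i\ge1/2$ for every $i\ge1$. By (10), every such $i$ satisfies the second part of (14) for some $j$. Also $1/\Phi\le2\tau$, so $|\sigma|\le\tau/4$ and $\tau\asymp\mu$. By the definition of $\Phi$, either some $i$ satisfies the first part of (14), or $\Phi\asymp1/\tau\asymp1/\mu$. This proves the claim.

*Step 3: locating that coordinate.* Assume (14) with $|a_i|\succeq\Phi$. The case $|g_i|\succeq\Phi$ follows by exchanging primal and dual, and $w$ with $1/w$.

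Let $G$ be a sufficiently large fixed power of $n\chi$. The implied constants in the next three paragraphs do not depend on $G$. Put $z=Gx_i$. Take the attached pair $(d,f)$, with sign $\epsilon$, and the pattern with this sign and

$$Z=\{l:w_l\le z\},\qquad U=\{l:w_l>z/\mu\}.$$

This pair has error at most $(D,D')$ with $D\preceq\Phi z$ and $D'\preceq\Phi\mu/z$. To see this, use (2) and (11). On $Z$ we have $|d_l|\preceq\Phi z$, and on $U$ we have $|f_l|\preceq\Phi\mu/z$. At any other index, the negative parts of $d_l$ and $f_l$ obey these two bounds. In addition, $|d_l|$ obeys the first bound if $x_l\le z$, and $|f_l|$ obeys the second if $x_l>z$.

Next we show that

$$|d_l^*|\ge G\Phi z\quad\Longrightarrow\quad x_l\succeq z.\tag{15}$$

The hypothesis gives $|d_l^*|>D$, so $l\notin Z$ and $|f_l^*|\le D'$. Under the first alternative in (13), $|d_l|\ge\Phi z$, and (11) gives $x_l\succeq z$. Under the second, (11) gives $\Phi s_l\preceq|f_l|+\Phi\mu/w_l\preceq\Phi\mu/z$, and again $x_l\succeq z$.

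Suppose now that every index $l$ is either *large*, meaning $|d_l^*|\ge G\Phi z$, or *small*, meaning $|d_l^*|\le\Phi x_i/G$. By (15), $i$ is small. Apply (F2) at $i$ to $\xi a-\epsilon d^*\in\ker A$. All nonzero entries of the resulting $\gamma$ have absolute value $\asymp\Phi x_i$. Since $Q(\gamma/\xi)=0$,

$$\sum_la_l\gamma_l/\xi_l=0.$$

At a small index in the support of $\gamma$ we have $|\gamma_l|>|d_l^*|$, so $a_l$ has the sign of $\gamma_l$. These terms are positive, and the term $l=i$ is $\succeq\Phi^2$. By (15), each term with a large index has absolute value $\preceq\Phi^2x_i/z=\Phi^2/G$. For large $G$ this is a contradiction.

With $G$ now fixed, we conclude that $\Phi x_i\asymp|d_l^*|$ for some $l$. In (14), $w_j\asymp z$ or $w_j\asymp z/\mu$. We may therefore replace $w_j$ by the boundary weight $\omega$ lying between it and that threshold. Then $\Phi\asymp|d_l^*|/\omega$ or $\mu\Phi\asymp|d_l^*|/\omega$, and this number belongs to $\mathcal H$. □

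**Lemma 5.** *For each phase $I$ there are sets $\mathcal X\supseteq\mathcal W$ and $\mathcal S\supseteq1/\mathcal W$, of sizes at most $m+|\mathcal W|$ and $n-m+|\mathcal W|$ in some order, and a number $\lambda_I>0$, with the following property. Put $\Lambda_I^0=(\mathcal X/\mathcal W)\cup\mathcal W\mathcal S\cup\{\lambda_I\}$. Then every $p\in\mathcal N$ with $\mu\in I$ satisfies*

$$|u_iv_i|\preceq\delta(x_i,\mathcal X)\,\delta(s_i,\mathcal S)+\delta(\mu,\Lambda_I^0)\qquad(1\le i\le n).\tag{16}$$

*Proof.* At a point $p$ of the phase, choose a basis $B$ that maximizes $\sum_{i\in B}x_i$. By the exchange property, $(A_B^{-1}A)_{ij}\ne0$ implies $x_i\ge x_j$, and hence $s_i\preceq s_j$. Let $(d,f)$ be the basic $1$-pair of $B$, so that $d$ vanishes off $B$ and $f$ vanishes on $B$. Computing it from the $1$-pair $(\xi a,\zeta g)$ and using (F1), we get

$$|d|\preceq\Phi x,\qquad|f|\preceq\Phi s.\tag{17}$$

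By (2), the same pair satisfies (17) at all points of the phase with at least this gap (first kind), or at most this gap (second kind). Let the gap of $p$ approach the appropriate end of $I$. There are finitely many bases, so one basic pair satisfies (17) throughout the phase. For that pair, Lemma 2 gives

$$|a_i|\preceq\Phi\,\delta(\Phi x_i,[d]),\qquad|g_i|\preceq\Phi\,\delta(\Phi s_i,[f]).$$

Note also that $\xi_i/w_i\preceq\delta(x_i,w_i)$ and $\zeta_iw_i\preceq\delta(s_i,1/w_i)$.

If $\Phi\asymp H$, take $\mathcal X=([d]/H)\cup\mathcal W$, $\mathcal S=([f]/H)\cup(1/\mathcal W)$ and $\lambda_I=1/H$. Then $|a_i|\preceq\Phi\delta(x_i,\mathcal X)$ and $|g_i|\preceq\Phi\delta(s_i,\mathcal S)$. Since $\tau\succeq1/\Phi$ and $\tau\succeq\mu$,

$$\frac{\kappa}{\tau\Phi}\asymp\frac{\mu}{\tau^2\Phi}\preceq\min\Big\{\mu\Phi,\frac1{\mu\Phi}\Big\}\asymp\delta(\mu,\lambda_I).$$

The second equation of (8) now gives $\Phi|\eta|\preceq\delta(\mu,\Lambda_I^0)$.

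If $\mu\Phi\asymp H$, take $\mathcal X=(H/[f])\cup\mathcal W$, $\mathcal S=(H/[d])\cup(1/\mathcal W)$ and $\lambda_I=H$. Here $\Phi x_i\asymp H/s_i$ and $\Phi s_i\asymp H/x_i$. Thus $|a_i|\preceq\Phi\delta(s_i,\mathcal S)$ and $|g_i|\preceq\Phi\delta(x_i,\mathcal X)$. Since $\Phi\succeq1$, we have $1/\Phi\preceq\delta(\mu,\lambda_I)$. The first equation of (8) gives $\Phi|\tau^+|\preceq\delta(\mu,\Lambda_I^0)$.

In both cases (7), (9) and (10) yield

$$|v_i|\preceq\delta(x_i,\mathcal X)+\delta(\mu,\Lambda_I^0),\qquad|u_i|\preceq\delta(s_i,\mathcal S)+\delta(\mu,\Lambda_I^0).$$

Multiplying these proves (16). □

Fix a cover by $J$ phases from Lemma 3 or Lemma 4. Let $\Lambda$ be the union of their sets $\mathcal X\mathcal S\cup\{\lambda_I\}$. It contains $1$ and every $\Lambda_I^0$. Its size is $O(m(n-m))$ if $w=e$, and $O(n^5)$ in general.

By (16), $|u_iv_i|\preceq\delta(\mu,\Lambda)$ for $i\ge1$. The same bound holds for $i=0$, because $\sum_ix_is_iu_iv_i=0$. So there is $\Gamma=(n\chi)^{O(1)}\ge1$ with

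$$4\varphi\le\Gamma\,\delta(\mu,\Lambda)\qquad\text{for every }p\in\mathcal N.\tag{18}$$

**Lemma 6.** *Let $G=(n\chi)^{O(1)}$. Let $p^0,p^1,\ldots\in\mathcal N$ satisfy $\mu_{k+1}\le(1-\alpha_k)\mu_k$, where $\alpha_k$ is the predictor step length at $p^k$. Call $k$ critical if $\delta(\mu_k,\Lambda)\ge1/G$. The number of critical $k$ is $O(n\sqrt{m(n-m)}\log(n\chi))$ if $w=e$, and $O(n^{5.5}\log(n\chi))$ in general.*

*Proof.* We may enlarge $G$. Put $\ell=\log(n\chi)$. The intervals $(\log\mu_k-\alpha_k,\log\mu_k]$ are disjoint. Hence, for any fixed $\lambda$,

$$\sum_{k:\ \mu_k\asymp\lambda}\alpha_k=O(\ell).\tag{19}$$

Assign each critical $k$ to a phase $I$ containing $\mu_k$. By (4) and (5), $1/\alpha_k=O(\sqrt n)$ always. Since $|\Lambda_I^0|=O(n|\mathcal W|)$, it follows that only $O(Jn^{1.5}|\mathcal W|\ell)$ of these $k$ have $\delta(\mu_k,\Lambda_I^0)\ge1/G$.

Consider the remaining critical $k$. Call $i\ge1$ *active* at $k$ if $\delta(x_i^k,\mathcal X)\delta(s_i^k,\mathcal S)\ge1/G$, and let $q_k$ be the number of active indices. For large $G$, (16) gives $|u_iv_i|\le1/n$ at every inactive $i\ge1$. Then (5) gives $\varphi=O(1+q_k)$, and (4) gives $1/\alpha_k=O(\sqrt{1+q_k})$.

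Fix a phase and an index $i$. By (2), $x_i^k\asymp\min_{l\le k}x_i^l$, and likewise for $s_i^k$. Round these two running minima to the nearest elements of $\mathcal X$ and $\mathcal S$ on the logarithmic scale, breaking ties upward. Both rounded sequences are nonincreasing, so the rounded pair takes at most $|\mathcal X|+|\mathcal S|\le3n$ values. Whenever $i$ is active, $\mu_k\asymp$ the product of the rounded pair. By (19), the steps at which $i$ is active have total length $O(n\ell)$.

Summing over indices and phases gives $\sum\alpha_kq_k=O(Jn^2\ell)$. Also $\sum\alpha_k=O(|\Lambda|\ell)$ and $|\Lambda|=O(Jn^2)$. By the Cauchy–Schwarz inequality, the number of remaining critical $k$ is

$$O\Big(\sum\alpha_k\sqrt{1+q_k}\Big)=O\big(n\ell\sqrt{J|\Lambda|}\big).$$

Finally, substitute $J\le2$ and $|\mathcal W|=1$ in the first case, and $J=O(n^3)$ and $|\mathcal W|\le n$ in the second. □

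**Theorem 7.** *Let $A\in R^{m\times n}$ have rank $m$, with $1\le m<n$, and let $b$ and $c$ be arbitrary. The gaps of the homogeneous and self-dual predictor-corrector algorithm satisfy (Q1) and (Q2) with the following parameters.*

i. *From the all-ones start,*
$$\Gamma=(n\bar\chi_A)^{O(1)},\qquad K=O(m(n-m)),\qquad T=O\big(n\sqrt{m(n-m)}\log(n\bar\chi_A)\big).$$

ii. *From any centered start,*
$$\Gamma=(n\bar\chi_A^*)^{O(1)},\qquad K=O(n^5),\qquad T=O\big(n^{5.5}\log(n\bar\chi_A^*)\big).$$

*Proof.* Take as critical values $0$ and the elements of $\Lambda\cap(0,1]$. If $\lambda_{j+1}<\mu_k\le\lambda_j$, then (4) and (18) give

$$\mu_{k+1}/\mu_k\le\Gamma\delta(\mu_k,\Lambda)=\Gamma\max\{\mu_k/\lambda_j,\ \lambda_{j+1}/\mu_k\}.$$

This is (Q1).

Apply Lemma 6 with $G=2\Gamma$. A noncritical $k$ has $2\Gamma\lambda_{j+1}<\mu_k<\lambda_j/(2\Gamma)$. If the first term attains the maximum in (Q1), then the inequalities in (Q2) hold at $k$. Otherwise $\mu_{k+1}\le\Gamma\lambda_{j+1}$, so $k$ is the last noncritical iteration in its interval. This adds at most $K$ exceptions. □

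Taking $j=K-1$ in (Q1) recovers the quadratic convergence theorem of [15]. Note also that the algorithm of [4, Theorem 2.5] computes, in $O(m^2n^2+n^3)$ operations, a scaling $V$ with $\bar\chi_{AV}\le n(\bar\chi_A^*)^3$. From the start $w=Ve$, part (i) therefore holds with $\bar\chi_A^*$ in place of $\bar\chi_A$.

**Corollary 8.** *Let $K$ and $T$ denote the bounds in either part of Theorem 7. Whether or not (LP) and (LD) are feasible, the following hold.*

i. *For $0<\bar\mu\le1/4$, the algorithm reaches $\mu_k\le\bar\mu$ in $O(T+K\log\log(1/\bar\mu))$ iterations.*

ii. *A polygonal path with $O(T)$ edges joins $p^0$ to an optimal solution of (1), and lies in $\mathcal N(1/2)$ except for its last point.*

*Proof.* After $l$ nonexceptional iterations that start in the same interval, (Q2) gives $\mu\le2^{-2^l}$. This proves (i).

For (ii) we use the polarization idea of [2]. Put $G=100N\Gamma$. At critical points, follow the algorithm. At a noncritical point $p$ with $\lambda_{j+1}<\mu\le\lambda_j$, consider the weighted central path $p(\nu)$, $0<\nu\le\mu$, whose complementary products are $(\nu/\mu)x_is_i$ [8]. It lies in $\mathcal N$, and along it

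$$d\log x_i/d\log\nu=u_i,\qquad d\log s_i/d\log\nu=v_i.$$

For $G\lambda_{j+1}<\nu\le\mu$, (18) gives $|u_iv_i|\le\Gamma\delta(\nu,\Lambda)<1/4$. So the same one of $u_i,v_i$ stays below $1/2$ on this range, and its absolute value is at most $2\Gamma\delta(\nu,\Lambda)$. The integral of this bound with respect to $\log\nu$ is at most $4\Gamma/G$.

Thus, up to factors $e^{\pm4\Gamma/G}$, one of $x_i(\nu),s_i(\nu)$ is constant and the other is proportional to $\nu$. Convex combinations inherit this property, so the chord from $p$ to $p(G\lambda_{j+1})$ lies in $\mathcal N(1/2)$. If $\lambda_{j+1}=0$, its endpoint is taken to be a limit point of $p(\nu)$, which is optimal. Follow this chord instead of the algorithm's step.

Each interval needs at most one chord. The proof of Lemma 6 uses the bound $\mu_{k+1}\le(1-\alpha_k)\mu_k$ only at critical $k$, and otherwise needs only that the gaps decrease. It therefore bounds the number of other edges by $O(T)$. □

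## 5 Lower bounds on the number of critical values

Mizuno, Megiddo and Tsuchiya [9] gave an LP with quadratically many crossover events. Here we need events that force short predictor steps. We shape the path with constraints that imitate minima and maxima, as in [1], and arrange them in a comparator network, a device used for extended formulations in [7]. Additional rows make the embedded path cross the same family of bends many times.

**Theorem 9.** *For infinitely many $n$ there is a full-row-rank $\{0,\pm1\}$ matrix with $n$ columns such that, for every $\Gamma\ge1$, some $b$, $c$ and centered start require $K=\Omega(n^3/\log^2n)$ in (Q1). If the start must be all ones, the same statement holds with $K=\Omega(n^2/\log^2n)$.*

*Proof.* Let $q\ge2$ be a power of two. Batcher's network [3] merges two sorted lists of length $q$ using $O(q\log q)$ comparators. Give each wire a nonnegative variable, and call the inputs $z_1,\dots,z_q$ and $z_1',\dots,z_q'$. For a comparator with inputs $f,f'$, lower output $o$ and upper output $o'$, impose

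$$o\le f,\qquad o\le f',\qquad o'\le f+f'.$$

Let $B$ be a large number. Impose $z_i\le B^{-i}$, add slack variables, and minimize $\sum_jB^{-qj}z_j'$.

Put $E=B^{q^2+q+1}$ and $J=q\log_2q$. Add nonnegative variables $t_l,t_l'$ of zero cost and the rows

$$E^{-l}t_l-E^lt_l'=1\qquad(1\le l\le J).\tag{20}$$

Start from the all-ones point. By column scaling, this is equivalent to a centered start for a $\{0,\pm1\}$ matrix that does not depend on $B$. For the second assertion, take $J=1$ and replace (20) by the row $t_1=E$, omitting $t'_1$. Then no scaling is needed. In both cases $n=O(q\log q)$, so it suffices to prove that $K\ge Jq^2$ for large $B$. In the rest of the proof, implied constants depend only on $q$.

*The wire variables.* Fix $l$ and put $\beta=E^{-l}$. Call a feasible point *admissible* if $x_is_i\ge\mu/4$ for all $i$ and $\nu=\mu/\beta^2$ lies in $[1/E,1]$. Let $F_\omega(\nu)\in[1/E,E]$ be the value on wire $\omega$ when the network merges the lists $(B^{-i})_i$ and $(\nu B^{qj})_j$. We claim that at admissible points

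$$x_\omega=\Theta(\beta F_\omega(\nu)).\tag{21}$$

We have $p\le2Ne$ and $Ax=(\tau-\mu)b+\mu Ae$. Row $l$ of (20) therefore gives $\tau=O(\beta)$.

Define $d$ by giving the wires the values $F_\omega(\nu)$, with the corresponding slacks, and setting $(t_k,t_k')=(E^k,0)$ for $k\le l$ and $(t_k,t'_k)=(0,-E^{-k})$ for $k>l$. Then

$$Ad=b,\qquad c^Td=q\nu,\qquad d\ge-(\mu/\beta)e,\qquad\|d\|=O(1/\beta).$$

Pairing $h=(d,1,c,-c^Td)\in\mathcal L$ with $p-\mu e$ gives

$$d^Ts+c^Tx+\kappa=\tau q\nu+\mu e^Th=O(\mu/\beta).$$

The negative terms on the left are also $O(\mu/\beta)$. Hence $F_\omega s_\omega=O(\mu/\beta)$, which gives the lower bound in (21).

We also get $c^Tx=O(\beta\nu)$, which gives the upper bound for the inputs $z_j'$. The network inequalities hold at $x$ up to $O(\mu)$, with $\tau B^{-i}$ in place of $B^{-i}$, and $\mu\le\beta/E\le\beta F_\omega$. The upper bound for all wires follows by induction through the network.

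*The bends.* Fix $1\le i,j\le q$ and put $\lambda=\beta^2B^{-i-qj}$. While $\delta(\mu,\lambda)\ge B^{-1/2}$, the inputs $B^{-i}$ and $\nu B^{qj}$ are adjacent in the merged order, and one fixed output wire carries their minimum. For that wire,

$$x_\omega=\Theta\big(\beta B^{-i}\min\{1,\mu/\lambda\}\big).$$

Consequently there is $M=M(q)>1$ such that, for $B\ge M^2$, no segment of admissible points covers the gaps $[\lambda/M,\lambda M]$. Indeed, $x_\omega$ would be affine in $\mu$ on such a segment. This would give

$$x_\omega(\lambda)\le x_\omega(\lambda/M)+x_\omega(\lambda M)/M=O(\beta B^{-i}/M),$$

which contradicts the preceding estimate when $M$ is large.

Predictor segments lie in $\mathcal N(1/2)$, so some iterate has $\delta(\mu_k,\lambda)\ge1/M$. Suppose that all the products $|u_\iota v_\iota|$ at this iterate were at most $1/(2M^2)$. By (3), the predictor line for $M^{-2}\le1-\alpha\le M^2$ would then have all complementary products at least $\frac38(1-\alpha)\mu_k$. It would stay positive by continuity, and so it would contain a forbidden segment.

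Therefore $\varphi\ge3/(8M^2)$, and (4) gives $\mu_{k+1}/\mu_k\ge1/(8M^2)$. By (Q1), some positive critical value lies within a factor $8M^3\Gamma$ of $\lambda$. The $Jq^2$ numbers $\lambda$ are distinct integer powers of $B$. For $B>(8M^3\Gamma)^2$ they require distinct critical values. □

## References

[1] X. Allamigeon, P. Benchimol, S. Gaubert and M. Joswig, "Log-barrier interior point methods are not strongly polynomial," *SIAM Journal on Applied Algebra and Geometry* 2 (2018).

[2] X. Allamigeon, D. Dadush, G. Loho, B. Natura and L. A. Végh, "Interior point methods are not worse than simplex," *SIAM Journal on Computing* 54 (2025).

[3] K. E. Batcher, "Sorting networks and their applications," *AFIPS Spring Joint Computer Conference* (1968).

[4] D. Dadush, S. Huiberts, B. Natura and L. A. Végh, "A scaling-invariant algorithm for linear programming whose running time depends only on the constraint matrix," *STOC* (2020); full version, arXiv:1912.06252.

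[5] D. Dadush, Z. K. Koh, B. Natura, N. Olver and L. A. Végh, "Solving classes of linear programs with strongly polynomial straight line complexity in strongly polynomial time," arXiv:2610.26073 (2026).

[6] D. Dadush, H. Ma, B. Natura and L. A. Végh, "Trust region interior point methods: optimal $\ell_2$- and faster wide-neighborhood path following" (2026).

[7] M. X. Goemans, "Smallest compact formulation for the permutahedron," *Mathematical Programming* 153 (2015).

[8] N. Megiddo, "Pathways to the optimal set in linear programming," in *Progress in Mathematical Programming* (Springer, 1989).

[9] S. Mizuno, N. Megiddo and T. Tsuchiya, "A linear programming instance with many crossover events," *Journal of Complexity* 12 (1996).

[10] S. Mizuno, M. J. Todd and Y. Ye, "On adaptive-step primal-dual interior-point algorithms for linear programming," *Mathematics of Operations Research* 18 (1993).

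[11] R. D. C. Monteiro and T. Tsuchiya, "A new iteration-complexity bound for the MTY predictor-corrector algorithm," *SIAM Journal on Optimization* 15 (2005).

[12] R. T. Rockafellar, "The elementary vectors of a subspace of $R^N$," in *Combinatorial Mathematics and Its Applications* (University of North Carolina Press, 1969).

[13] J. Stoer, M. Wechs and S. Mizuno, "High order infeasible-interior-point methods for solving sufficient linear complementarity problems," *Mathematics of Operations Research* 23 (1998).

[14] S. A. Vavasis and Y. Ye, "A primal-dual interior point method whose running time depends only on the constraint matrix," *Mathematical Programming* 74 (1996).

[15] F. Wu, S. Wu and Y. Ye, "A note on quadratic convergence of the homogeneous and self-dual linear programming algorithm," manuscript (December 1992).

[16] Y. Ye, "On the finite convergence of interior-point algorithms for linear programming," *Mathematical Programming* 57 (1992).

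[17] Y. Ye, O. Güler, R. A. Tapia and Y. Zhang, "A quadratically convergent $O(\sqrt nL)$-iteration algorithm for linear programming," *Mathematical Programming* 59 (1993).

[18] Y. Ye, M. J. Todd and S. Mizuno, "An $O(\sqrt nL)$-iteration homogeneous and self-dual linear programming algorithm," *Mathematics of Operations Research* 19 (1994).
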